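# Which reasoning patterns belong to the game?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning patterns are read off a Multi-Agent Influence Diagram (MAID), but one game can be drawn as many MAIDs. We ask which patterns appear in every diagram of a finite game with a fixed order of decisions. Revealing-denying never does. A direct effect does exactly when the decision changes a certain conditional expected payoff, and a single diagram removes all other direct effects. In leader-follower games, manipulation that preserves the follower's mean payoffs can be redrawn as revealing-denying, if his hidden payoffs may vary more widely. With $k$ leader and $m$ follower actions the worst-case factor is $\Theta(\sqrt{\min(k,m)})$, and we find it exactly for $m\ge k^k$. In longer games, Bell inequalities obstruct redrawing. For games given as tables, deciding whether manipulation appears in every diagram is coNP-complete, and the same question for signaling is coNP-hard.

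## 1 INTRODUCTION

An equilibrium tells an agent what to do without saying why. Multi-agent influence diagrams [Koller and Milch 2001] offer a way to supply reasons. Pfeffer and Gal [2007] sorted the reasons for caring about a decision into four patterns of paths: direct effect, manipulation, signaling and revealing-denying. Antos and Pfeffer [2008] gave an algorithm that finds these patterns and discards decisions having none. They also proposed presenting the patterns to people as explanations, and pointed to the problem of measuring how much utility each one contributes.

The patterns are defined on a diagram, however, and a diagram contains variables that no player observes. Two modelers can agree on every move, observation and expected payoff and still draw those variables differently. It is known that many MAIDs correspond to one game tree [Hammond et al. 2021], but the consequences for reasoning patterns do not seem to have been examined. If one modeler reports that Alice manipulates Bob, can another report that she only informs him?

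We call a pattern *intrinsic* if it holds in every diagram of the game. For finite games with a fixed order of decisions, we show that the four patterns behave very differently.

- Revealing-denying is never intrinsic (Theorem 1).
- A direct effect is intrinsic exactly when the decision changes its owner's conditional expected payoff with all other actions held fixed. Any set of decisions that fail this test can be cut off from an agent's utility simultaneously. If they have $K$ joint actions, the spread of that utility grows by a factor of $O(\sqrt K)$, whatever the length of the game (Theorem 2).
- In a leader-follower game, manipulation is intrinsic exactly when the leader shifts the mean payoff of one of the follower's actions. Otherwise it can be removed, at a worst-case cost in spread of $\Theta(\sqrt{\min(k,m)})$. For $m\ge k^k$ the exact cost is $2, \frac94, \frac83,\dots$ for $k=2,3,4,\dots$ (Theorem 3).
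- For games given as tables, recognizing intrinsic manipulation is coNP-complete already with three decisions. Recognizing intrinsic signaling is coNP-hard with four (Theorem 4).

One consequence is that an incentive cannot be divided among the patterns present in a way that depends only on the game (Corollary 1).

The closest earlier work lies outside the MAID literature. Kamenica and Gentzkow [2011] use the fact that, for a given hidden state, information can produce any distribution of beliefs with the right mean. Johnson and Myatt [2006] observe that product design and product information can disperse buyers' valuations in the same way. Our problem is to construct one hidden state that serves all of the leader's actions.

For two moves, this is mathematically the search for a local hidden state model in the theory of steering [Wiseman et al. 2007]. That such models exist once bounds are dropped parallels a result of Al-Safi and Short [2013]. Bluhm et al. [2022] and Jenčová [2022] express the cost for two-valued signals through tensor norms, which gives square-root growth in the centered case. Our bounds allow arbitrary signals and means, and Theorem 2 allows any number of stages. Our hardness results rest on the causal reading of Bell's theorem [Bell 1964; Wood and Spekkens 2015] and on a theorem of Pitowsky [1991].

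## 2 PRELIMINARIES

A MAID is a directed acyclic graph of chance, decision and utility nodes. All domains are finite, and utility nodes have no children. An agent's utility is the sum of his utility nodes. We write $\mathrm{do}(d)$ for fixing all decisions to the action vector $d$. Each chance node can be written as a function of its parents and an independent finite *seed*. Under $\mathrm{do}(d)$, every node is then a function of $d$ and the seeds.

Paths do not repeat nodes, and every node counts as its own descendant. A directed path is *decision-free* if no interior node is a decision. Blocking has its usual meaning from d-separation.

Let $A$ and $B$ be decisions. We say that $A$ *acts through* $B$ if there is a decision-free path from $A$ to $B$ and a directed path from $B$ to a utility node of $A$'s owner. Let $W$ consist of $B$ and those parents of $B$ that are not descendants of $A$. We read the four tests of [Antos and Pfeffer 2008] as follows.

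- Direct effect: There is a decision-free path from $A$ to a utility node of its owner.
- Manipulation: $A$ acts through $B$, and some directed path from $A$ to a utility node of $B$'s owner avoids $B$.
- Signaling: $A$ acts through $B$, and two paths start with an edge into $A$. One ends at a utility node of $B$'s owner and is not blocked by $W$. The other ends at a utility node of $A$'s owner and has converging arrows only at ancestors of $A$.
- Revealing-denying: $A$ acts through $B$, and some path from $A$ to a utility node of $B$'s owner starts with an edge out of $A$, has converging arrows, and is not blocked by $W$.

We include $B$ in $W$ because otherwise the last test could never succeed. We study diagrams as drawn, before any simplification, so every decision counts as effective in the sense of that paper.

**Definition 1.** *A* game *has an ordered list of decisions $D_1,\dots,D_n$. Before $D_j$, an observation $o_j$ is drawn from a distribution $p_j(\cdot\mid o_{<j},d_{<j})$. The owner of $D_j$ sees only $o_j$ and chooses $d_j$. Agent $i$ receives $u_i(o,d)$. We write $P_d(o)=\prod_j p_j(o_j\mid o_{<j},d_{<j})$.*

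*A* diagram *of the game is a MAID with the same agents, decisions and actions, and with no directed path from a later decision to an earlier one. The attainable configurations of each $\mathbf{Pa}(D_j)$ are labeled one-to-one by observations. Under every $\mathrm{do}(d)$, the labels must have law $P_d$, and agent $i$'s expected utility given labels $o$ must be $u_i(o,d)$.*

Anything an agent remembers is part of his observation. Every MAID, with its decisions in a topological order, is a diagram of some game. Under a strategy profile $\sigma$, the pair $(o,d)$ has probability $P_d(o)\prod_j\sigma_j(d_j\mid o_j)$ in any diagram. All diagrams of a game therefore have the same play, expected utilities and equilibria.

**Definition 2.** *A pattern at a given decision, or pair of decisions, is* intrinsic *if it holds in every diagram of the game.*

For a fixed agent $i$, let $V_j(o_{\le j},d)$ be the expectation of $u_i(o,d)$ under $P_d$, given observations $o_{\le j}$ of positive probability.

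**Definition 3.** *Decision $D_j$ is* inert *for agent $i$ if $V_j(o_{\le j},d)$ never depends on $d_j$.*

This can be checked in time polynomial in the table of all pairs $(o,d)$. An inert decision may still matter a great deal, because later agents can react to it.

**Definition 4.** *The* spread *of an agent in a game is the largest difference between two of his attainable payoffs when his own actions are held fixed. His spread in a diagram is defined in the same way, using the sum of his utility nodes.*

The payoffs of a game are averages of those in a diagram, so a diagram never has a smaller spread than its game.

## 3 REDRAWING MAIDs

One pattern can be removed at no cost in spread, by gathering everything that has happened into a single running record.

**Theorem 1.** *Every game has a diagram in which no revealing-denying pattern holds and every agent has the same spread as in the game.*

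*Proof.* For $j\le n$, let the chance node $H_j$ hold $(o_{\le j},d_{<j})$, and let $H_{n+1}$ hold $(o,d)$. The parents of $H_{j+1}$ are $H_j$ and $D_j$. A node $O_j$ copies $o_j$ from $H_j$ and is the only parent of $D_j$. Each agent has one utility node, whose only parent is $H_{n+1}$ and whose value is $u_i(o,d)$.

Consider a path to a utility node that starts with an edge out of $D_j$. Its first step is to $H_{j+1}$. Each $H_l$ separates all earlier nodes from the utility nodes, so the path cannot step backward from $H_l$. The only ways forward are $H_l\to H_{l+1}$ and $H_l\to O_l\to D_l\to H_{l+1}$. The path is therefore directed and has no converging arrows. □

Algorithm 1 goes in the opposite direction. It draws all randomness at the start and makes each utility a function of that draw and of as few decisions as possible. An inert decision then only selects which part of the draw is seen. The difficulty is that one utility function must have the correct conditional mean under every such selection. Adding up the contributions of all selections would achieve this, but with a spread linear in their number. We combine them by a vote.

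---
**Algorithm 1** The redrawing algorithm

**Input:** a game and, for each agent $i$, a set $T_i$ of decisions inert for $i$

1. Create a root $Z$. For every $j$ and every history $h=(o_{<j},d_{<j})$, it holds an independent draw $Z_h$ from $p_j(\cdot\mid h)$.
2. **For** $j=1,\dots,n$, create $O_j$ with parents $Z,D_1,\dots,D_{j-1}$. Its value is $O_j(d)=Z_h$, where $h=(O_{<j}(d),d_{<j})$. Make $O_j$ the only parent of $D_j$.
3. **For** each agent $i$, create one utility node whose parents are $Z$ and the decisions outside $T_i$. When these take actions $s$, its value is **payoff**$(i,Z,s)$.
---

The algorithm uses two procedures. In the first, $R$ is agent $i$'s spread in the game.

**payoff**$(i,Z,s)$

1. Let $j_1<\dots<j_r$ index the decisions in $T_i$ that have at least two actions, and put $j_{r+1}=n$.
2. For $0\le q\le r$ and each tuple $e$ of actions at $D_{j_1},\dots,D_{j_q}$, set $M_q(e)=V_{j_{q+1}}(O_{\le j_{q+1}}(d),d)$, where $d$ is any action vector extending $(s,e)$.
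3. For $1\le q\le r$, set $\Delta_q(e)=M_q(e)-M_{q-1}(e_1,\dots,e_{q-1})$ and $G_q=\mathbf{vote}\big((\Delta_q(e))_e;[-R,R],0\big)$.
4. **Return** $M_0+G_1+\dots+G_r$.

**vote**$(x_1,\dots,x_k;I,c)$

1. If the interval $I$ is a single point, return that point. Otherwise rescale $I$ to $[0,1]$, along with $c$ and the $x_a$.
2. Let $j$ be the least mode of $\mathrm{Bin}(k-1,c)$. Set $\pi=\Pr[\mathrm{Bin}(k-1,c)=j]$ and $\tau=\Pr[\mathrm{Bin}(k-1,c)>j]$.
3. Let $\theta$ be the probability that more than $j$ of $k$ independent coins, with biases $x_1,\dots,x_k$, land heads.
4. **Return** $(\theta-\tau)/\pi$, with the rescaling undone.

### 3.1 Proof of correctness

For $k\ge2$, define

$$\beta(k,j)=\binom kj\Big(\frac jk\Big)^j\Big(1-\frac jk\Big)^{k-j},\qquad t_k=\frac1{\beta(k,\lfloor k/2\rfloor)}.$$

For $\lambda=j/k\in(0,1)$, a standard estimate places $1/\beta(k,j)^2$ between $2\pi k\lambda(1-\lambda)$ and $8k\lambda(1-\lambda)$ [MacWilliams and Sloane 1977, Ch. 10, Lemma 7]. Hence $\sqrt k\le t_k\le\sqrt{2k}$. By Stirling's formula, $t_k\sim\sqrt{\pi k/2}$. This constant, and the minimization over binomials in the next proof, also appear in Mattner's [2003] sharp bound on the mean absolute deviation of a sample mean.

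**Lemma 1.** *For fixed $k\ge2$, $I$ and $c\in I$, the values of* **vote** *lie in an interval of length $t_k|I|$. Suppose $Y_1,\dots,Y_k$ are independent and each $X_a\in I$ is a function of $Y_a$ with mean $c$. Then $\mathbf E[\mathbf{vote}(X_1,\dots,X_k;I,c)\mid Y_a]=X_a$ for every $a$.*

*Proof.* Take $I=[0,1]$. Given $Y_a$, the other coins are independent with bias $c$. The conditional mean of $\theta$ is thus $\tau+\pi X_a$, which proves the second claim.

The values lie in an interval of length $1/\pi$, so it remains to show that the modal probability $\pi$ is at least $1/t_k$. Choose an integer $l<k$ with $l/k\le c\le(l+1)/k$. The function $\Pr[\mathrm{Bin}(k-1,c)=l]$ is log-concave in $c$. At the two endpoints it equals $\beta(k,l)$ and $\beta(k,l+1)$. Hence $\pi\ge\min_l\beta(k,l)$.

Now $\beta(k,l)=k!\,k^{-k}\phi(l)\phi(k-l)$, where $\phi(l)=l^l/l!$ and $\phi(0)=1$. The ratios $\phi(l+1)/\phi(l)$ increase, since they equal $1$ for $l=0$ and $(1+1/l)^l$ afterwards. So the minimum is at $l=\lfloor k/2\rfloor$. □

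We next record which paths a game forces on all its diagrams.

**Lemma 2.** *If the law of $o_l$ under $P_d$ depends on $d_j$, every diagram has a decision-free path from $D_j$ to $D_l$. If $D_j$ is not inert for $i$, every diagram has a decision-free path from $D_j$ to a utility node of $i$.*

*Proof.* Under $\mathrm{do}(d)$, a chance or utility node is a function of the seeds and of the decisions with a decision-free path to it. The same holds for the parent configuration of a decision, which gives the first claim. For the second, $o_{\le j}$ never depends on $d_j$. If the path is missing, neither does $i$'s utility. Their joint law is then independent of $d_j$, and so is $V_j$. □

**Theorem 2.** *Algorithm 1 returns a diagram of the game in which no decision of $T_i$ has a decision-free path to a utility node of $i$. If $T_i$ has $K$ joint actions and $i$ has spread $R$ in the game, his spread in the diagram is at most $11\sqrt K\,R$.*

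*In particular, a direct effect is intrinsic if and only if the decision is not inert for its owner, and some diagram has only intrinsic direct effects.*

*Proof.* The vector $O(d)$ has law $P_d$. A decision in $T_i$ is not a parent of $i$'s utility node, and its only non-utility children are observation nodes, which lead only to decisions. So the stated paths are absent. Fix $i$ and $s$. We must check the mean and the spread of the utility.

We first show that $M_q(e)$ is well defined. For $q=r$ there is nothing to prove. For $q<r$, the observations $O_{\le j_{q+1}}(d)$ do not involve the actions at $j_{q+1},\dots,j_r$. Also, if $D_j$ is inert and $l\le j$, then $V_l$ does not depend on $d_j$, because it is an average of $V_j$ with weights that depend only on $d_{<j}$. So $V_{j_{q+1}}$ does not involve those actions either.

Now fix $q\ge1$ and condition on all draws $Z_h$ for observations $1,\dots,j_q$. Let $Y(e)$ be the block of observations $j_q+1,\dots,j_{q+1}$ produced by $(s,e)$. Different tuples $e$ lead to different histories and hence use disjoint sets of draws. The blocks $Y(e)$ are therefore conditionally independent.

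Each $\Delta_q(e)$ is now a function of $Y(e)$, and it has mean zero by the tower property. It lies in $[-R,R]$, since both of its terms are averages of $u_i(\cdot,d)$ for one $d$. By Lemma 1, the conditional mean of $G_q$ given $Y(e)$ is $\Delta_q(e)$.

Conditioning also on the draws for observations after $j_{q+1}$ changes nothing, since they are independent of all earlier draws. For any $d$ extending $(s,e)$, we have now conditioned on enough to determine $O(d)$. Moreover, $\Delta_q(e)$ is a function of $O(d)$. Thus $\mathbf E[G_q\mid O(d)]=\Delta_q(e)$. The sum over $q$ telescopes, giving

$$\mathbf E\big[M_0+G_1+\dots+G_r\mid O(d)\big]=V_n(O(d),d)=u_i(O(d),d).$$

So the output is a diagram of the game.

With $i$'s own actions fixed, $M_0$ lies in an interval of length $R$. The $q$th vote has $K_q\le K/2^{r-q}$ arguments, and its values lie in an interval of length $2Rt_{K_q}$ that does not depend on $s$. The spread is therefore at most

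$$R+2R\sum_{q=1}^r\sqrt{2K_q}\;\le\;R+\frac{2\sqrt{2K}}{1-2^{-1/2}}R\;\le\;11\sqrt K\,R.$$

For the last statement, let each $T_i$ contain all decisions inert for $i$, and use Lemma 2 for the others. □

### 3.2 The cost of removing manipulation

A *leader-follower game* has two agents with one decision each. At $A$, the leader observes nothing and chooses an action $a$ from $k\ge2$ options. At $B$, the follower observes $y\sim p(\cdot\mid a)$ and chooses $b$ from $m\ge2$ options. We require that $p(\cdot\mid a)$ depend on $a$ and that $B$ not be inert for the leader. By Lemma 2, $A$ then acts through $B$ in every diagram.

**Theorem 3.** *In a leader-follower game, manipulation is intrinsic if and only if $\sum_y p(y\mid a)\,u_B(a,y,b)$ depends on $a$ for some $b$.*

*Let $\rho(k,m)$ be the least factor such that every other leader-follower game of this size has a diagram without manipulation in which the follower's spread grows by at most that factor. Then*

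$$\sqrt{\min(k,m)/2}\;\le\;\rho(k,m)\;\le\;\min(t_k,\,2t_m),$$

*and $\rho(k,m)=t_k$ whenever $m\ge k^k$.*

*Proof.* With two decisions, a directed path from $A$ avoids $B$ exactly when it is decision-free. The first statement thus follows from Lemma 2 and Theorem 2. Suppose from now on that the mean payoff of each $b$ is a number $c_b$ independent of $a$. Let $R$ be the follower's spread, and let $I_b$ be an interval of length $R$ containing all attainable payoffs of $b$. If $R=0$ his utility needs only the parent $B$, so assume $R>0$.

Both upper bounds use a root $Z$, an observation node with parents $A$ and $Z$, and a follower's utility with parents $Z$ and $B$. The leader's utility reads $a$, $y$ and $b$ directly.

*The bound $t_k$.* Let $Z$ hold independent signals $Y_a\sim p(\cdot\mid a)$, and show $Y_a$ after action $a$. Pay $\mathbf{vote}\big((u_B(a,Y_a,b))_a;I_b,c_b\big)$ for action $b$. Lemma 1 gives the correct conditional means and a spread of at most $t_kR$.

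*The bound $2t_m$.* Here we choose the state first and tilt the signal toward it, in the spirit of the hidden variable model of Barrett [2002]. Let $Z$ be uniform on $\{-1,1\}^m$, and put $\mu=\mathbf E[Z_1\,\mathrm{sign}(Z_1+\dots+Z_m)]$, with $\mathrm{sign}(0)=0$. Conditioning on $Z_2+\dots+Z_m$ shows that $\mu$ is the modal probability of $\mathrm{Bin}(m-1,1/2)$. So $\mu\ge1/t_m$ by the proof of Lemma 1.

Let $v_b(a,y)$ be $u_B(a,y,b)$ rescaled from $I_b$ to $[-1,1]$. Define $h_{a,y}(Z)$ as the expectation of $\mathrm{sign}(\sum_b s_bZ_b)$ over independent signs $s_b$ with means $v_b(a,y)$. Then $|h_{a,y}|\le1$, $\mathbf E[h_{a,y}]=0$ and $\mathbf E[h_{a,y}Z_b]=\mu v_b(a,y)$. With $\bar h_a=\sum_y p(y\mid a)h_{a,y}$, draw the signal from

$$\Pr(y\mid a,Z)=p(y\mid a)\Big(1+\frac{h_{a,y}(Z)-\bar h_a(Z)}2\Big).$$

This is a probability distribution, and its average over $Z$ is $p(y\mid a)$. By Bayes' rule, $\mathbf E[Z_b\mid a,y]=\mu\,(u_B(a,y,b)-c_b)/R$. Paying $c_b+RZ_b/\mu$ for $b$ thus gives the correct means, with spread $2R/\mu\le2t_mR$.

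*Lower bounds.* In both games below, the follower observes $a$ together with a signal, and the leader's payoff is any nonconstant function of $b$. In a diagram without manipulation, the signal after $a$ is a function $Y_a$ of the seeds, and the follower's utility from $b$ is a function $f_b$ of the seeds alone. We make no assumption about the joint law of the $Y_a$. If the diagram has spread $t$, then for every $N$ with mean zero,

$$\mathbf E[f_bN]\le t\,\mathbf E[N^+].\tag{1}$$

This follows by shifting $f_b$ into $[0,t]$.

For the exact bound, put $j=\lfloor k/2\rfloor$ and $c=j/k$, and fix $J\subset\mathbb Z_k$ of size $j$. The signal $y$ is uniform on $\mathbb Z_k$. The follower chooses $b\in\mathbb Z_k^k$ and receives $1$ if $y+b_a\in J$ and $0$ otherwise. His spread is $1$, and every mean payoff is $c$.

Let $\xi_{ab}$ be the indicator of $Y_a+b_a\in J$, and let $N_b=\sum_a\xi_{ab}-j$. Since $\mathbf E[f_b\mid Y_a]=\xi_{ab}$, we have $\mathbf E[f_bN_b]=kc(1-c)=j(1-c)$. Now average (1) over a uniform $b$. For any fixed seeds, $\sum_a\xi_{ab}$ is then distributed as $\mathrm{Bin}(k,c)$. Its probabilities $w_l$ satisfy de Moivre's identity

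$$(l-j)w_l=(1-c)\big(lw_l-(l+1)w_{l+1}\big).$$

Summing over $l\ge j$ shows that the average of $N_b^+$ is $j(1-c)\beta(k,j)$. Hence $t\ge t_k$.

For the general bound, we use the standard Hadamard example. Let $r$ be the largest power of two not exceeding $\min(k,m)$, and let $H$ be an $r\times r$ Hadamard matrix. The signal $y$ is a fair sign and the payoff is $yH_{ab}$, so the spread is $2$. For $N_b=\sum_aH_{ab}Y_a$ we have $\mathbf E[f_bN_b]=r$. By orthogonality, the average of $N_b^2$ over $b$ is always $r$. So the average of $\mathbf E[N_b^+]=\frac12\mathbf E|N_b|$ is at most $\sqrt r/2$, and (1) gives $t\ge2\sqrt r$.

Duplicating actions brings either game to the required size. □

The lower bound $t_k\ge\sqrt k$ also shows that the order $\sqrt K$ in Theorem 2 cannot be improved. In both upper-bound diagrams, the path from $A$ through the observation and $Z$ to the follower's utility is a revealing-denying pattern.

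## 4 AN EXAMPLE

A seller chooses between a plain offer and a special one. After a plain offer the buyer sees *blank*. After a special offer he sees *good* or *bad*, with equal probability. Buying is worth $-1$, $2$ or $-4$ to him in these three cases, and declining is worth $0$. The seller earns $1$ from a sale. A rational buyer buys only after *good*, so the special offer is better for the seller by $1/2$.

One modeler takes the special offer to be a risky production method whose result the buyer can see. Her diagram has edges $A\to Y\to B$, $Y\to U_B$, $B\to U_B$ and $B\to U_A$. The seller's only pattern is manipulation.

Another modeler notices that $-1$ is the average of $2$ and $-4$. He takes the quality $Z$ to be fixed in advance and the special offer to be a free inspection. His diagram has edges $A\to Y\leftarrow Z$, $Y\to B$, $Z\to U_B$, $B\to U_B$ and $B\to U_A$. The seller's only pattern is revealing-denying.

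These are diagrams of the same game. The seller has a strict incentive, yet none of her patterns is intrinsic.

**Corollary 1.** *Suppose the utility difference between two actions, under a given strategy profile, is to be split into four terms, one per pattern. No rule for doing so can both give the same terms in all diagrams of a game and give zero to every pattern absent from the diagram.*

*Proof.* Each pattern is absent at $A$ from one of the two diagrams above. All four terms would be zero, but their sum must be $1/2$. □

## 5 RECOGNIZING INTRINSIC PATTERNS

Payoffs can be stretched to fit a hidden state, but probabilities of observations cannot. With three decisions this leads to a new obstruction.

Let $Q$ be a symmetric rational $k\times k$ matrix with entries in $[-1,1]$ and unit diagonal, where $k\ge2$. Call $Q$ *classical* if $Q_{ab}=\mathbf E[s_as_b]$ for some random $s\in\{-1,1\}^k$. After multiplying by a fair sign, we may assume that $s$ and $-s$ have the same law. Deciding whether $Q$ is classical is NP-complete. This is Pitowsky's [1991] theorem on membership in correlation polytopes, after the usual affine change of variables [Deza and Laurent 1997].

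**Theorem 4.** *Let games be given as rational tables indexed by all pairs $(o,d)$.*

*(a) Deciding whether manipulation at a given pair of decisions is intrinsic is coNP-complete. It is already coNP-hard with three decisions.*

*(b) With three decisions, it is NP-hard to decide whether some diagram leaves a given decision with no pattern at all.*

*(c) With four decisions, it is coNP-hard to decide whether signaling at a given pair is intrinsic.*

*(d) In leader-follower games, it is NP-hard to decide whether manipulation can be removed without increasing the follower's spread.*

*Proof.* In each reduction, every decision has its own agent.

*Hardness in (a) and (b).* The decisions are $A$, $B$ and $C$. First $A$ observes nothing and chooses $a\in\{1,\dots,k\}$. Then $B$ sees $(a,y)$ and chooses $b\in\{1,\dots,k\}$. Finally $C$ sees $(b,w)$ and chooses $c\in\{0,1\}$. The signs $y,w$ have joint probability $(1+ywQ_{ab})/4$. The payoffs are $u_A=c$, $u_B=b$ and $u_C=b+cw$.

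If $Q$ is classical, let a root hold $s$. Compute $B$'s observation $(a,s_a)$ from $A$ and the root, and $C$'s observation $(b,s_b)$ from $B$ and the root. Give $U_A$ the single parent $C$ and $U_B$ the single parent $B$, and let $U_C$ read $C$ and its observation. Then $A$ has no direct effect and can act only through $B$. Every path to $U_B$ ends with $B\to U_B$, so it passes through $B$ and is blocked there. Hence $A$ has no pattern.

If $Q$ is not classical, take any diagram. The sign $y$ is a function $Y_a$ of the seeds, because $B$ cannot affect its own observation. If there were no decision-free path from $A$ to $C$, then $w$ would be a function $Y'_b$ of the seeds, with $Q_{ab}=\mathbf E[Y_aY'_b]$. The unit diagonal would force $Y'_b=Y_b$, making $Q$ classical. So that path exists.

Lemma 2 supplies decision-free paths from $C$ to $A$'s utility, from $A$ to $B$, and from $B$ to $C$'s utility. Hence $A$ manipulates $C$ in every diagram.

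*Membership in (a).* Take a diagram without the given manipulation. Let $I_j$ be the set of decisions with a decision-free path to $D_j$, and let $J_i$ be the set with such a path to a utility node of $i$. Collect the seeds into one root $z$ with law $\nu$. Then $o_j=g_j(z,d_{I_j})$, and $i$'s utility is $f_i(z,d_{J_i})$. The diagram with exactly these dependencies has the same manipulation patterns, since those are determined by the sets $I_j$ and $J_i$.

It is a diagram of the game precisely when, for all $o,d,i$,

$$\sum_{z:\,g(z,d)=o}\nu_z=P_d(o),\qquad \sum_{z:\,g(z,d)=o}\nu_zf_i(z,d_{J_i})=P_d(o)\,u_i(o,d).$$

By Carathéodory's theorem, polynomially many values of $z$ suffice. A certificate lists the sets and the functions $g_j(z,\cdot)$ for those values. What remains is a linear system in the unknowns $\nu_z>0$ and $\nu_zf_i(z,\cdot)$, whose feasibility can be checked in polynomial time.

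*(c)* We let a chance observation play the part of a setting, as in [Fritz 2012]. The decisions are $A,C,B,E$, in that order:

- $A$ sees a uniform $x\in\{1,\dots,k\}$ and chooses a bit $a$.
- $C$ sees a sign $y$ and has a single action.
- $B$ sees $a$ and chooses $b\in\{1,\dots,k\}$.
- $E$ sees $(b,w)$ and chooses a bit, which is everyone's payoff.

Given $x$, the signs $y,w$ have joint probability $(1+ywQ_{xb})/4$.

If $Q$ is classical, use independent roots for $x$ and $s$. Compute $y=s_x$ from both roots, and $(b,w)=(b,s_b)$ from $B$ and $s$. Let $A$ be the only parent of $B$, and $E$ the only parent of each utility node. A path to a utility node that starts with an edge into $A$ must have converging arrows at $y$. This node is not an ancestor of $B$, so the path is blocked and there is no signaling.

If $Q$ is not classical, take any diagram. By Lemma 2, $A$ acts through $B$, and $E$ has decision-free paths to the utilities of both $A$ and $B$. Fix $a=0$, so that all parents of $B$ are almost surely constant. Let $S$ be the set of chance nodes with a decision-free path to $A$ on which no chance node is a parent of $B$. Define $S'$ in the same way for $E$. Then $x$ is a function of the seeds in $S$. The values $w_1,\dots,w_k$ that $w$ takes under the different actions $b$ are functions of the seeds in $S'$.

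Suppose $S$ and $S'$ were disjoint. Then $x$ would be independent of $(w_1,\dots,w_k)$. Since $y$ does not depend on $b$, the unit diagonal gives $y=w_x$. So $Q_{lb}=\mathbf E[yw_b\mid x=l]=\mathbf E[w_lw_b]$, making $Q$ classical.

Hence we can choose a topologically last node in $S\cap S'$. Its paths to $A$ and to $E$ meet nowhere else. Extending from $E$ to either utility gives a path that starts with an edge into $A$, has no converging arrows and avoids $W$. So $A$ signals to $B$. The two paths share their fork, so the result also holds if signaling is required to have that property.

*(d)* The follower sees $a$ and a fair sign $y$, and receives $yQ_{ab}$. The leader receives $b$. The follower's spread is $2$. If $Q$ is classical, show him $s_a$ and pay him $s_b$. Conversely, take a diagram without manipulation and with spread $2$, with $Y_a$ and $f_b$ as in Theorem 3. Then $\mathbf E[f_bY_a]=Q_{ab}$, and this remains true after shifting $f_b$ into $[-1,1]$. The unit diagonal forces $f_b=Y_b$, so $Q$ is classical. □

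For a concrete case, take $k=3$ and all off-diagonal entries $-1/2$. This matrix is not classical, since it would give $\mathbf E[(s_1+s_2+s_3)^2]=0$ for an odd sum. Its correlations can nevertheless be produced by measuring two entangled particles [Mermin 1981]. The game in (a) can thus be played with no channel from $A$'s device to $C$'s, and every one of its diagrams still reports that $A$ manipulates $C$.

## 6 DISCUSSION

Our results concern what the game itself determines. A modeler may have independent evidence about the hidden variables, such as knowing that quality was fixed before the sale. The patterns of her diagram then express that knowledge. Theorem 3 shows that even a bound on hidden payoffs can be enough to rule out a purely informational explanation.

Definition 1 preserves conditional expected payoffs, which is all that equilibrium analysis uses. It also lets an observation be copied or re-encoded. A stricter equivalence, such as one that fixes the law of realized payoffs, could make more patterns intrinsic.

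We have made no attempt to keep diagrams small, and the output of Algorithm 1 can be exponentially larger than the game table. Theorem 4(b) gives a separate reason not to expect an efficient search for the diagram on which a decision can be discarded at once.

## 7 CONCLUSION & FUTURE WORK

In finite games with a fixed order of decisions, intrinsic direct effects have a simple numerical test, and revealing-denying is always a choice of the modeler. In leader-follower games, manipulation is intrinsic only when it shifts a mean. Otherwise it can be exchanged for revealing-denying at a square-root cost in spread. In longer games, manipulation and signaling can be forced by correlations alone.

Three questions remain open. We have not found the exact value of $\rho(k,m)$ when the follower has few actions. We do not know whether the factor $11\sqrt K$ in Theorem 2 can be lowered to $t_K$. Finally, we have shown only hardness for intrinsic signaling. Collecting all seeds into one root creates new paths into a decision, so the certificate used for manipulation does not apply.

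## References

S. W. Al-Safi and A. J. Short (2013). Simulating all nonsignaling correlations via classical or quantum theory with negative probabilities. *Physical Review Letters* 111.

D. Antos and A. Pfeffer (2008). Identifying reasoning patterns in games. *UAI*. arXiv:1206.3235.

J. Barrett (2002). Nonsequential positive-operator-valued measurements on entangled mixed states do not always violate a Bell inequality. *Physical Review A* 65.

J. S. Bell (1964). On the Einstein Podolsky Rosen paradox. *Physics* 1.

A. Bluhm, A. Jenčová and I. Nechita (2022). Incompatibility in general probabilistic theories, generalized spectrahedra, and tensor norms. arXiv:2011.06497.

M. Deza and M. Laurent (1997). *Geometry of Cuts and Metrics*. Springer.

T. Fritz (2012). Beyond Bell's theorem: correlation scenarios. *New Journal of Physics* 14.

L. Hammond, J. Fox, T. Everitt, A. Abate and M. Wooldridge (2021). Equilibrium refinements for multi-agent influence diagrams: theory and practice. *AAMAS*.

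A. Jenčová (2022). Assemblages and steering in general probabilistic theories. arXiv:2202.09109.

J. P. Johnson and D. P. Myatt (2006). On the simple economics of advertising, marketing, and product design. *American Economic Review* 96.

E. Kamenica and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101.

D. Koller and B. Milch (2001). Multi-agent influence diagrams for representing and solving games. *IJCAI*.

F. J. MacWilliams and N. J. A. Sloane (1977). *The Theory of Error-Correcting Codes*. North-Holland.

L. Mattner (2003). Mean absolute deviations of sample means and minimally concentrated binomials. *Annals of Probability* 31.

N. D. Mermin (1981). Bringing home the atomic world: quantum mysteries for anybody. *American Journal of Physics* 49.

A. Pfeffer and Y. Gal (2007). On the reasoning patterns of agents in games. *AAAI*.

I. Pitowsky (1991). Correlation polytopes: their geometry and complexity. *Mathematical Programming* 50.

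H. M. Wiseman, S. J. Jones and A. C. Doherty (2007). Steering, entanglement, nonlocality, and the Einstein-Podolsky-Rosen paradox. *Physical Review Letters* 98.

C. J. Wood and R. W. Spekkens (2015). The lesson of causal discovery algorithms for quantum correlations. *New Journal of Physics* 17.
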